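\documentclass[11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}

\title{On Extrapolation in Extreme Regions\\ when the Scaling is Unknown}
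\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far beyond the data one can predict when the scaling law of
the tail has to be learned too. The scaling is an unknown one-parameter subgroup
of a Lie group. This covers unequal tail indices, the whole multivariate maximum
domain of attraction, and operator regular variation. Given $k$ extreme
observations out of $n$ and a pilot fit of the scaling, we transport the sample
to a region which is $e^L$ times rarer. Up to a threshold bias, regression there
over a Vapnik--Chervonenkis class of dimension $V$ has excess risk of order
$(V+\Lambda(L)^2)\log n/k$, where $\Lambda(L)$ is read off the adjoint
representation. The two costs add instead of multiplying. No continuity of the
predictors and no density for the angular measure are assumed. Lower bounds show
that the rate is optimal up to the logarithm. By contrast, standardizing each
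margin by a power fitted to that margin, and then regressing on the angle, is not
uniformly consistent at any threshold, whichever estimators are used.
\end{abstract}

\section{Introduction}

Let $Z=(X,Y)$ have distribution $P$, where $X$ is a covariate vector and $Y$ a
bounded target. We are asked to predict $Y$ when $X$ falls in a remote region
$S$, that is, to make the conditional risk
\[
 R_S(f)=\mathbb E\big[(Y-f(X))^2\mid X\in S\big]
\]
small. The probability of $S$ may be far below $1/n$, so that a sample of size $n$
never visits it. Extreme value theory bridges the gap by a symmetry: the law of
$Z$ at a very high level is nearly a rescaled copy of its law at the level $k/n$,
where about $k$ observations are available. We write the target level as
$p=e^{-L}k/n$ and call $L$ the \emph{horizon}.

\paragraph{Known vs.\ unknown scaling.}
In the framework of \citet{CHS}, the symmetry is the dilation
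$(x,y)\mapsto(tx,y)$. Its orbits are known, an optimal predictor depends
asymptotically on $x/\|x\|$ alone, and guarantees hold at an infinite horizon.
This requires the covariates to share a tail index. Otherwise they must be
standardized, a question which that paper leaves open. The orbits then become
unknown curves, determined by the indices, scales and locations of the margins.
An error on these curves is amplified as one follows them outwards. We ask how
large the resulting error must be, and how it interacts with the complexity of
the predictor.

\paragraph{Tail regularity assumptions.}
The customary method fits each margin and plugs in the result. Its analysis
needs a small displacement of the data to have a small effect on the risk, which
is why densities or Lipschitz conditions are assumed. These conditions are not
harmless. They fail for decision rules applied to max-linear models, whose angular
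measure is discrete. Their constants blow up when two covariates are nearly
comonotone and the target depends on the small discrepancy between them. We assume
nothing of the kind. The reason this is possible is that the two difficulties
offset each other: if the risk is very sensitive to the scaling, then the joint
sample is very informative about the scaling.

\paragraph{Related works.}
Learning on extreme covariates was developed by \citet{JCS} for classification
and by \citet{CHS} for least squares. See \citet{LDS} and \citet{BS} for recent
developments and \citet{EGS} for a survey. \citet{CJLSS} handle rank-standardized
margins for classes of sets whose $\varepsilon$-boundaries have angular mass
$O(\varepsilon)$. \citet{CFMS} obtain out-of-domain bounds after standardization
for a particular depth function.

Closest to our question are \citet{dHS} and \citet{DdH}, who estimate the
probability of a failure set outside the data. The latter paper finds the
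asymptotic error of the plug-in estimator for one bivariate set with a monotone
boundary, assuming a continuous positive angular density. The amplification
factors of Example~\ref{ex:mda} below are the ones found there. We attain them,
up to a logarithm, in finite samples, in every dimension, uniformly over a class
and without regularity. The description of tails by one-parameter groups is
developed in \citet{MS} and \citet{BE}.

Our proofs borrow several ideas. Selection by pairwise witnesses goes back to
\citet{Yat}. Smoothing a rough distribution in order to estimate its location
appears, for instance, in \citet{GLP}. Filling a ball with commutators is the
ball--box argument of \citet{NSW}, and Noetherianity is used to make such
arguments uniform by \citet{SS}. Almost invariance of a measure is propagated
along Lie brackets, for smooth test functions, by \citet{EMV}.

\paragraph{Contributions and paper organization.}
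Section~\ref{sec:framework} presents the algorithm, the assumptions and the
extrapolation factor $\Lambda(L)$. Section~\ref{sec:main} contains the main
result, Theorem~\ref{thm:main}. It says that the transported sample obeys the same
uniform Bernstein-type inequalities as $k$ genuine observations from the remote
region would, with $V$ replaced by $V+\Lambda(L)^2$. It holds for every connected
matrix group. It yields relative error bounds for failure probabilities and,
when the threshold bias is negligible, the excess risk
\begin{equation}\label{eq:rate}
 \frac{(V+\Lambda(L)^2)\log n}{k}
\end{equation}
for regression. In particular, a richer model does not shorten the horizon.
Section~\ref{sec:lower} gives lower bounds that match~\eqref{eq:rate} up to the
logarithm, and proves that margin-by-margin standardization can fail outright.
Section~\ref{sec:conclusion} concludes. The geometric lemmas and the lower bounds
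are proved in the Appendix.

\section{A Group Framework for Extrapolation}\label{sec:framework}

Throughout, $G$ is a connected matrix Lie group acting measurably on the sample
space $\cZ$. Its Lie algebra $\g$ has dimension $m$ and carries a Euclidean norm
$|\cdot|$. The \emph{velocity} of a path $h$ in $G$ is $h^{-1}h'$. We write $|g|$
for the distance from $g$ to the identity in the left-invariant Riemannian
metric, so that $|gh|\le|g|+|h|$ and $|g^{-1}|=|g|$. The image of a measure $\mu$
under $g$ is $g\mu$, and $\mu\varphi=\int\varphi\,d\mu$. For $E,E'\in\g$ and
$s\ge0$, let
\[
 \mu^{E,s}=e^{s}\cdot(e^{-sE}\mu),\qquad \chi_{E',E}(s)=e^{-sE'}e^{sE}.
\]
Thus $\mu^{E,s}$ is the measure $\mu$ seen at a level $e^s$ times rarer, and
self-similarity with generator $E$ reads $\mu^{E,s}=\mu$. We have
\begin{equation}\label{eq:cocycle}
 \mu^{E',s}=\chi_{E',E}(s)\,\mu^{E,s},\qquad
 \chi_{E'',E'}(s)\,\chi_{E',E}(s)=\chi_{E'',E}(s),
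\end{equation}
and $\chi_{E',E}$ has velocity $e^{-s\ad E}(E-E')$, where
$(\ad E)\xi=[E,\xi]$.

We fix integers $n\ge16$ and $1\le k\le n$, a confidence parameter
$\delta\in(0,1)$, a horizon $L\ge0$ and a pilot generator $E_0$ with $|E_0|\le K$.
We put $\nu=(n/k)P$. The positive constants $c,C$ may change from line to line.
Unless otherwise stated, they depend only on $G$, on the norm and on $K$. Suprema
and selections are assumed measurable.

\subsection{Transporting the Sample - The Algorithm}

Fast rates call for a distance that takes variances into account. For
$z=(x,y)$ and $z'=(x',y')$ in $\R_+\times\R$, let $\Delta(z,z')$ be the smallest
$b\ge0$ such that
\[
 |\sqrt x-\sqrt{x'}|\le b\quad\text{and}\quad
 |y-y'|\le b(\sqrt x+\sqrt{x'})+b^2 .
\]
For a class $\Psi$ of functions $\cZ\to[-1,1]$, write $\zeta_\psi=(\psi^2,\psi)$ and
\[
 D_\Psi(\mu,\mu')=\sup_{\psi\in\Psi}\Delta(\mu\zeta_\psi,\mu'\zeta_\psi).
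\]
The class $\Psi$ contains the functions that we wish to integrate in the remote
region, such as indicators of failure sets or differences of losses. We pull it
back to the range of the data with the pilot, and enlarge it slightly:
\[
 \Psi_r=\{\psi\circ e^{LE_0}\circ g:\ \psi\in\Psi,\ |g|\le r\},\qquad
 D_r=D_{\Psi_r},\qquad 0\le r\le\infty .
\]
By construction,
\begin{equation}\label{eq:shift}
 D_r(g\mu,g\mu')\le D_{r+|g|}(\mu,\mu').
\end{equation}

\begin{algorithm}[ht]
\caption{Calibrated transport}\label{algo}
\begin{algorithmic}
\STATE \textbf{INPUT:} Two independent samples of size $n$ from $P$, with
$\hat\nu=k^{-1}\sum_i\delta_{Z_i}$ and
$\tilde\nu=k^{-1}\sum_i\delta_{\tilde Z_i}$; pilot $E_0$; horizon $L$; class
$\Psi$; tolerances $\beta,\eta$.
\STATE \textbf{Screening:} Keep the generators under which the first sample looks
self-similar,
\[
 \cC=\Big\{E'\in\g:\ |E'-E_0|\le\beta,\quad
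 \sup_{0\le s\le1}D_4(\hat\nu^{E',s},\hat\nu)\le\eta\Big\}.
\]
\STATE \textbf{Refinement:} Use the first sample to build the criterion $J$
of~\eqref{eq:J}. Choose $\hat E\in\cC$ with
$J_{\tilde\nu}(\hat E)\le\inf_{\cC}J_{\tilde\nu}+\beta$. If $\cC$ is empty, set
$\hat E=E_0$.
\STATE \textbf{OUTPUT:} The transported sample $\hat\mu=e^{L\hat E}\hat\nu$, an
estimate of $P/p$.
\end{algorithmic}
\end{algorithm}

The usual plug-in estimator is $e^{LE_0}\hat\nu$. Algorithm~\ref{algo} only
corrects the generator, by an amount that lies within the error bar of the pilot.

\subsection{The Extrapolation Factor}

A \emph{coefficient} of $E$ is a linear combination $q(u)$ of the matrix entries
of $e^{-u\ad E}$. Define
\[
 \kappa_E(u)=\sup\Big\{|q(u)|:\ q\text{ a coefficient of }E,\
 \max_{[0,1]}|q|\le1\Big\},\qquad
 \Lambda_E(L)=1+\int_0^L\kappa_E(u)\,du .
\]
Coefficients form a finite-dimensional space of analytic functions, on which
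$\max_{[0,1]}|q|$ is a norm. Hence $\kappa_E(u)\asymp\|e^{-u\ad E}\|$, with
constants that may depend on $E$.

\begin{example}[Unequal tail indices]\label{ex:diag}
Let $G$ consist of the positive diagonal matrices acting on $X$, and let
$E=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$. As for any commutative group,
$\Lambda_E(L)=1+L$.
\end{example}

\begin{example}[Maximum domain of attraction]\label{ex:mda}
Let $G$ consist of the coordinatewise increasing affine maps. An exponent measure
with extreme value indices $\gamma_j\in\R$ is self-similar under the flow
$\dot x_j=\sigma_j+\gamma_jx_j$, where $\sigma_j>0$ \citep{dHF}. The coefficients
are spanned by $1$ and the functions $\int_0^ue^{-\gamma_jv}dv$. With
$\gamma_*=\min_j\gamma_j$ and $L\ge1$,
\[
 \Lambda_E(L)\asymp L\ \ (\gamma_*>0),\qquad
 \Lambda_E(L)\asymp L^2\ \ (\gamma_*=0),\qquad
 \Lambda_E(L)\asymp e^{|\gamma_*|L}\ \ (\gamma_*<0).
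\]
Letting the group act on $Y$ as well gives the conditional model of \citet{HR}.
\end{example}

\begin{example}[Operator regular variation]\label{ex:op}
Let $G=\mathrm{GL}_d^+(\R)$, so that the scaling directions are unknown too. If $E$
is diagonalizable with real eigenvalues that are not all equal, then
$\Lambda_E(L)\asymp e^{(\gamma_{\max}-\gamma_{\min})L}$, where $\gamma_{\max}$ and
$\gamma_{\min}$ are the extreme eigenvalues.
\end{example}

\subsection{Complexity and Approximate Self-Similarity}

\begin{assumption}\label{hyp:vc}
There is $V\ge1$ such that, for every $x\in(0,1]$, the restrictions of
$\Psi_\infty$ to any $2n$ points can be covered by $(n/x)^V$ balls of radius $x$ in
the supremum norm.
\end{assumption}

By Sauer's lemma, this holds with $V=Cv$ if $\{\psi\circ g:\psi\in\Psi,g\in G\}$ is
a VC-subgraph class of dimension $v\ge1$. It is preserved, up to a constant factor in
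$V$, under Lipschitz operations on a fixed number of classes. It involves no
continuity. Trees, threshold networks and piecewise polynomials are all admissible.

\begin{assumption}\label{hyp:self}
The tolerance satisfies $\beta\ge\sqrt{\log(n/\delta)/k}$, and there is an unknown
$E\in\g$ with $|E-E_0|\le\beta$ whose \emph{threshold bias}
\[
 B(s)=D_4(\nu^{E,s},\nu)
\]
satisfies $B(s)\le\beta$ for $0\le s\le1$.
\end{assumption}

\begin{remark}[The pilot]
The data are understood to be roughly normalized at level $k/n$ by an element of
$G$, which serves only to keep $E$ bounded. This element and $E_0$ may be computed
from an independent sample. In Examples~\ref{ex:diag} and~\ref{ex:mda}, the
standard marginal estimators have error $O_{\mathbb P}(k^{-1/2})$ under the usual
second-order conditions \citep[Chapters 3 and 4]{dHF}, which is enough.
\end{remark}

\begin{remark}[The threshold bias]
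The term $B$ plays the part of the threshold bias in \citet{CHS}. If $\mu$ is a
self-similar limit measure, then $B(s)\le D_4(\nu^{E,s},\mu)+D_4(\nu,\mu)$. Now
$D_4^2$ is at most the largest discrepancy of first and second moments over
$\Psi_4$. By the Cauchy--Schwarz inequality, $D_4$ is also at most the Hellinger
distance on any set that supports $\Psi_4$. So $B\equiv0$ if the tail is exactly
multivariate Pareto on such a set, whatever the angular measure. If the Hellinger
error at level $1/t$ is $O(t^{-\alpha})$, then $B=O((k/n)^{\alpha})$ at all horizons,
and one may take $k\asymp n^{2\alpha/(1+2\alpha)}$. The radius $4$ is immaterial,
since the norm on $\g$ can be rescaled.
\end{remark}

\section{Extrapolation with Unknown Scaling - Main Results}\label{sec:main}

\subsection{Structural Analysis: Comparing Two Flows}

We first record the properties of $\Delta$.

\begin{lemma}\label{lem:delta}
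\emph{(a)} $\Delta$ is a metric, and
$\Delta(\lambda z,\lambda z')=\sqrt\lambda\,\Delta(z,z')$ for $\lambda>0$.

\emph{(b)} If $\Delta(z_h,z_h')\le b$ for all $h$, then
$\Delta(\int z_h\,d\rho,\int z_h'\,d\rho)\le b$ for every probability measure $\rho$.

\emph{(c)} If $|x-x'|$ and $|y-y'|$ are at most $b\sqrt x+b^2$, then
$\Delta(z,z')\le2b$.
\end{lemma}

\begin{proof}
Let $b_1=\Delta(z,z')$ and $b_2=\Delta(z',z'')$. Since
$\sqrt{x'}\le\sqrt{x''}+b_2$ and $\sqrt{x'}\le\sqrt x+b_1$, adding the two bounds
gives $|y-y''|\le(b_1+b_2)(\sqrt x+\sqrt{x''})+(b_1+b_2)^2$. The rest of (a) is
clear. For (b), apply Minkowski's inequality to the first condition and Jensen's
inequality to the second. For (c), $t=|\sqrt x-\sqrt{x'}|$ satisfies
$t\max(\sqrt x,t)\le|x-x'|\le b\sqrt x+b^2$, whence $t\le2b$.
\end{proof}

If $E$ and $E'$ both fit the data, then $\chi_{E',E}(s)$ nearly preserves $\nu$ for
$s\le1$. We need the same for $\chi_{E',E}(L)$. The map $g\mapsto g\nu$ may be
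discontinuous, so no approximation in $G$ is allowed, however small. What is needed
is an exact factorization.

\begin{proposition}[Exact factorization]\label{prop:word}
Let $|E|,|E'|\le K+1$ and $L\ge0$. Then $\chi_{E',E}(L)$ is a product of at most
$C\Lambda_E(L)$ factors $\chi_{E',E}(s)^{\pm1}$ with $s\in[0,1]$. In particular,
$|\chi_{E',E}(L)|\le C\Lambda_E(L)|E-E'|$.
\end{proposition}

Telescoping along this product would give an error of order
$\Lambda_E(L)\sqrt{V\log n/k}$. To separate $V$ from $\Lambda_E(L)$, we describe all
the generators in $\cC$ in one system of coordinates.

Consider a Lie subalgebra $\h\subset\g$ with a basis. Let $\|\cdot\|$ be the supremum
norm of the coordinates, and let $U(t)=\{e^\xi:\xi\in\h,\|\xi\|\le t\}$. Call $\h$
\emph{tame} if
\begin{equation}\label{eq:tame}
 \|[\xi,\xi']\|\le C\|\xi\|\,\|\xi'\|\quad\text{and}\quad|\xi|\le C\|\xi\|
 \qquad(\xi,\xi'\in\h).
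\end{equation}
Its unit cube may be arbitrarily thin in $\g$. Nevertheless, there is $c_0>0$,
uniform over tame subalgebras, such that $U(c_0)\subset\{|g|\le1\}$ and the following
standard facts hold with uniform constants.
\begin{itemize}
\item[(T1)] For $\|\xi\|,\|\xi'\|\le c_0$, the map
$(\xi,\xi')\mapsto\log(e^\xi e^{\xi'})$ takes values in $\h$ and has bounded
derivatives up to order three.
\item[(T2)] A path from the identity with velocity $\xi(t)\in\h$ and length
$\ell=\int\|\xi\|\le c_0$ ends at $\exp(\int\xi+O(\ell^2))\in U(2\ell)$. In
particular, $U(t_1)\cdots U(t_N)\subset U(2\sum t_i)$ if $\sum t_i\le c_0$.
\end{itemize}
Indeed, by~\eqref{eq:tame} the Baker--Campbell--Hausdorff series has a fixed
convergent majorant, which gives (T1). The logarithm $\Omega$ of the path solves
$\Omega'=\frac{\ad\Omega}{1-e^{-\ad\Omega}}\xi=\xi+O(\|\Omega\|\|\xi\|)$, which gives
(T2).

\begin{proposition}[Adapted coordinates]\label{prop:chart}
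There is an integer $r\ge1$, depending only on $G$, with the following property. Let
$\cC$ be any subset of the ball of radius $\beta\le1$ around $E_0$, and let
$E_1\in\cC$. Call \emph{letters} the elements $\chi_{E',E_1}(s)^{\pm1}$ with $E'\in\cC$
and $s\in[0,1]$. Then there is a tame subalgebra $\h$ such that
\begin{itemize}
\item[(i)] for $E'\in\cC$, the velocity of $\chi_{E',E_1}$ on $[0,1]$ lies in $\h$ and
has norm $\|\cdot\|$ at most $C\beta$;
\item[(ii)] every element of $U(\beta^r)$ is a product of at most $C$ letters.
\end{itemize}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:geometry}.

\subsection{Statistical Learning Guarantees}

\begin{lemma}\label{lem:dev}
Under Assumption~\ref{hyp:vc}, with probability at least $1-\delta/2$,
\[
 D_\infty(\hat\nu,\nu)\le\varepsilon:=C_0\sqrt{(V\log n+\log(1/\delta))/k},
\]
where $C_0$ is a universal constant.
\end{lemma}

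\begin{proof}
Theorem~6 of \citet{MP} concerns a class of $[0,1]$-valued functions whose supremum
norm covering number, on $2n$ points and at radius $1/n$, is at most $N$. It states
that for $n\ge16$, with probability at least $1-\delta'$, every member satisfies
$P\varphi-P_n\varphi\le\sqrt{18v_n(\varphi)t/n}+15t/(n-1)$. Here $v_n$ is the sample
variance and $t=\log(10N/\delta')$. Apply this with $\delta'=\delta/8$ to the four
classes of functions $\varphi^2$, $1-\varphi^2$ and $(1\pm\varphi)/2$, where
$\varphi\in\Psi_\infty$. Each sample variance is at most $2P_n\varphi^2$. Conclude by
Lemma~\ref{lem:delta}(c) and (a).
\end{proof}

We can now define the criterion of the refinement step. Pick $E_1\in\cC$ and take $\h$
from Proposition~\ref{prop:chart}. Set $a=c_0/20$ and $\tau=\beta^r$.
\begin{itemize}
\item Let $\rho$ be the law of $e^\xi$ for $\xi$ uniform on the cube
$\{\|\xi\|\le\tau\}$. It is a point mass if $\h=\{0\}$.
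\item Let $\cN\subset U(3a)$ be the exponential of a minimal $(\tau/n)$-net of the cube
of radius $3a$. Let $\cT$ be the set of multiples of $\tau/n$ in $[0,1]$.
\item For each pair $(g_0,g_0')\in\cN^2$, choose a \emph{witness} $\varphi\in\Psi_1$ with
\begin{equation}\label{eq:witness}
 \Delta\big((g_0\hat\nu)\zeta_\varphi,(g_0'\hat\nu)\zeta_\varphi\big)
 \ge D_1(g_0\hat\nu,g_0'\hat\nu)-\eta,
\end{equation}
and smooth it into the \emph{test} $\zeta=\int\zeta_\varphi\circ h\,\rho(dh)$. Let $\cW$
be the set of these tests.
\end{itemize}
All these objects depend on the first sample only. For a measure $\mu$, put
\begin{equation}\label{eq:J}
 J_\mu(E')=\max_{\zeta\in\cW,\ s\in\cT}\ \sup_{w\in U(a)}
 \Delta\big((w\mu^{E',s})\zeta,(w\mu)\zeta\big).
\end{equation}

\begin{theorem}[Extrapolation without regularity]\label{thm:main}
Let Assumptions~\ref{hyp:vc} and~\ref{hyp:self} hold, and suppose that
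$\Lambda_E(L)\beta\le c$. Run Algorithm~\ref{algo} with $\eta=\beta+3\varepsilon$. Then,
with probability at least $1-\delta$,
\[
 D_\Psi(\hat\mu,P/p)\le b:=
 \underbrace{C\sqrt{V\log n/k}}_{\text{complexity}}
 +\underbrace{C\,\Lambda_E(L)\,\beta}_{\text{unknown scaling}}
 +\underbrace{B(L)}_{\text{threshold bias}}.
\]
The constants $c,C$ do not depend on $P$, $\Psi$, $L$, or the action of $G$.
\end{theorem}

\begin{proof}
Write $\Lambda=\Lambda_E(L)$. As $\Lambda\ge1$, we may take $\beta$ as small as we like
by decreasing $c$. We work on the event of Lemma~\ref{lem:dev}. For $s\le1$ we have
$D_4(\hat\nu^{E,s},\hat\nu)\le\sqrt e\,\varepsilon+\beta+\varepsilon\le\eta$, so that
$E\in\cC$.

\medskip\noindent\textbf{Step 1: smoothing is harmless.}
Let $\chi=\chi_{E',E_1}(s)$ with $E'\in\cC$ and $s\le1$. Then $|\chi|\le C\beta\le1$.
By~\eqref{eq:cocycle} and~\eqref{eq:shift},
\[
 D_3(\chi\hat\nu,\hat\nu)\le D_4(\hat\nu,\hat\nu^{E_1,s})
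 +D_3(\hat\nu^{E',s},\hat\nu)\le2\eta .
\]
Hence $D_2(w\chi\hat\nu,w\hat\nu)\le2\eta$ whenever $|w|\le1$. For any fixed $C'$, an
element of $U(C'\tau)$ is a bounded power of an element of $U(\tau)$. By
Proposition~\ref{prop:chart}(ii), it is a product of boundedly many letters, and the
partial products satisfy $|w|\le1$. Telescoping gives
\begin{equation}\label{eq:flat}
 D_2(h\hat\nu,\hat\nu)\le C\eta\qquad(h\in U(C'\tau)).
\end{equation}

\medskip\noindent\textbf{Step 2: the tests are continuous in the group variable.}
Let $g,g_0\in U(3a)$ satisfy $\|\log g-\log g_0\|\le C\tau/n$. By (T1), the map
$h\mapsto hgg_0^{-1}$, read in coordinates, is within $C\tau/n$ of the identity in
$C^1$ norm. It therefore changes $\rho$ by at most $C/n$ in total variation. So for
$\zeta\in\cW$, both coordinates of $\zeta\circ g-\zeta\circ g_0$ are uniformly bounded
by $C/n$. By Lemma~\ref{lem:delta}(c), every measure $\mu$ of mass at most $en/k$
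satisfies
\begin{equation}\label{eq:cont}
 \Delta\big((g\mu)\zeta,(g_0\mu)\zeta\big)\le C/\sqrt k\le C\beta .
\end{equation}

\medskip\noindent\textbf{Step 3: the refinement has error $O(\beta)$.}
Since $\tau\ge n^{-r/2}$, the set $\cW\times\cN\times\cT$ has at most $n^C$ elements.
By Jensen's inequality, each test $\zeta=(v,u)$ satisfies $u^2\le v\le1$. Thus, under
any law, both of its coordinates have variance at most the mean of $v$. Condition on
the first sample. Bernstein's inequality, a union bound and Lemma~\ref{lem:delta} show
that, with probability at least $1-\delta/2$,
\[
 \Delta\big((g\tilde\nu^{E_1,s})\zeta,(g\nu^{E_1,s})\zeta\big)\le C\beta
\]
for all $\zeta\in\cW$, $s\in\cT$ and $g\in\cN$. By~\eqref{eq:cont}, this extends to all
$g\in U(3a)$. For $E'\in\cC$ and $w\in U(a)$ we have $w\mu^{E',s}=g\mu^{E_1,s}$, where
$g=w\chi_{E',E_1}(s)$ lies in $U(3a)$ by Proposition~\ref{prop:chart}(i) and (T2).
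Hence $|J_{\tilde\nu}-J_\nu|\le C\beta$ on $\cC$.

For $\varphi\in\Psi_1$, $h\in U(\tau)$ and $g\in U(3a)$, we have
$\varphi\circ hg\in\Psi_3$. So Assumption~\ref{hyp:self} and Lemma~\ref{lem:delta}(b) give
\begin{equation}\label{eq:biastest}
 \Delta\big((g\nu^{E,s})\zeta,(g\nu)\zeta\big)\le\beta
 \qquad(\zeta\in\cW,\ g\in U(3a),\ s\le1).
\end{equation}
In particular $J_\nu(E)\le\beta$, and therefore $J_\nu(\hat E)\le C\beta$.

\medskip\noindent\textbf{Step 4: propagation to the horizon.}
Fix $\zeta\in\cW$. Write $\Phi(g)=(g\nu)\zeta$ and $\chi(s)=\chi_{\hat E,E}(s)$. We have
$\chi(s)=\chi_{\hat E,E_1}(s)\chi_{E,E_1}(s)^{-1}$. On $[0,1]$, this path stays in
$U(C\beta)$ and is $C$-Lipschitz in coordinates. Since
$w\nu^{\hat E,s}=w\chi(s)\nu^{E,s}$, the bound on $J_\nu(\hat E)$
and~\eqref{eq:biastest} yield
\begin{equation}\label{eq:onestep}
 \Delta\big(\Phi(w\chi(s)),\Phi(w)\big)\le C\beta\qquad(w\in U(a)).
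\end{equation}
This holds first for $s\in\cT$, and then for all $s\in[0,1]$ by~\eqref{eq:cont}.

Let $g=\chi_{E_1,\hat E}(L)$ and $g'=\chi_{E_1,E}(L)=g\chi(L)$. By
Proposition~\ref{prop:word}, both $g'$ and $\chi(L)$ are products of at most $C\Lambda$
elements of $U(C\beta)$, and the factors of $\chi(L)$ have the form $\chi(s)^{\pm1}$ with
$s\le1$. Multiply $g=g'\chi(L)^{-1}$ on the right by these factors, one at a time. This
gives a chain from $g$ to $g'$, which lies in $U(C\Lambda\beta)\subset U(a)$ by (T2).
Summing~\eqref{eq:onestep} along the chain,
\begin{equation}\label{eq:far}
 \Delta(\Phi(g),\Phi(g'))\le C\Lambda\beta\qquad\text{for every }\zeta\in\cW.
\end{equation}

\medskip\noindent\textbf{Step 5: back to the whole class.}
Let $g_0,g_0'\in\cN$ be nearest to $g,g'$, and let $\varphi$ and $\zeta$ be the witness
and the test of this pair. For $h\in U(\tau)$, (T1) gives $g_0^{-1}hg\in U(C'\tau)$.
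By~\eqref{eq:shift} and~\eqref{eq:flat},
\[
 D_1(hg\hat\nu,g_0\hat\nu)\le C\eta,\qquad\text{and so}\qquad
 D_1(hg\nu,g_0\hat\nu)\le C\eta+\varepsilon .
\]
Averaging over $h$ with Lemma~\ref{lem:delta}(b), we get
$\Delta(\Phi(g),(g_0\hat\nu)\zeta_\varphi)\le C\eta$. The same bounds hold for $g'$ and
$g_0'$. Combining them with~\eqref{eq:witness} and~\eqref{eq:far},
\[
 D_1(g\hat\nu,g'\hat\nu)\le D_1(g_0\hat\nu,g_0'\hat\nu)+C\eta
 \le\Delta(\Phi(g),\Phi(g'))+C\eta\le C(\eta+\Lambda\beta).
\]
Finally, let $g_*=\chi_{E_0,E_1}(L)$, so that $g_*g'=\chi_{E_0,E}(L)$. By
Proposition~\ref{prop:word}, $|g_*g'|$ and $|g_*|\le|g_*g'|+|g'|$ are at most
$C\Lambda\beta\le1$. Pulling back by $e^{LE_0}$ and using~\eqref{eq:shift},
\begin{align*}
 D_\Psi(\hat\mu,P/p)&=D_0(g_*g\hat\nu,\ g_*g'\nu^{E,L})\\
 &\le D_1(g\hat\nu,g'\hat\nu)+D_1(\hat\nu,\nu^{E,L})
 \le C(\eta+\Lambda\beta)+\varepsilon+B(L).
\end{align*}
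Since $\varepsilon\le\eta\le C(\sqrt{V\log n/k}+\beta)$, the result follows.
\end{proof}

When $\Psi$ consists of indicators of failure sets $S$, the theorem gives the uniform
relative error bound
\[
 \big|\sqrt{p\,\hat\mu(S)/P(S)}-1\big|\le b\sqrt{p/P(S)}.
\]
For regression, let $Y$ and the predictors in a class $\cF$ take values in $[0,1]$. Let
$\cF^*$ consist of the convex combinations of two members of $\cF$, and take
\begin{equation}\label{eq:psi}
 \Psi=\big\{\one_S(x)\big[(y-f(x))^2-(y-f'(x))^2\big]:\ f\in\cF^*,\ f'\in\cF\big\}.
\end{equation}
We apply the star algorithm of \citet{Aud} to the transported points that land in $S$.
That is, we find a least squares fit $f_1$ in $\cF$, and then a least squares fit
$\hat f$ in the union of the segments $[f_1,f]$, $f\in\cF$. We assume that these minima
are attained.

\begin{corollary}[Excess risk beyond the data]\label{cor:reg}
In the setting of Theorem~\ref{thm:main} with the class~\eqref{eq:psi}, with probability
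at least $1-\delta$,
\[
 R_S(\hat f)-\inf_{f\in\cF}R_S(f)\le\frac{Cp}{\mathbb P\{X\in S\}}
 \Big(\frac{V\log n}{k}+\Lambda_E(L)^2\beta^2+B(L)^2\Big).
\]
\end{corollary}

\begin{proof}
By Lemma~1 of \citet{LRS}, the empirical risk of any $f\in\cF$ exceeds that of $\hat f$ by
at least $1/18$ of the squared empirical distance between them. Let $\psi\in\Psi$
correspond to the pair $(\hat f,f)$, and put $u^2=\hat\mu\psi^2$. As
$\psi^2\le4\one_S(\hat f-f)^2$, we get $\hat\mu\psi\le-u^2/72$. Theorem~\ref{thm:main}
then gives $P\psi/p\le-u^2/72+b(2u+b)+b^2\le74b^2$.
\end{proof}

The regression function need not belong to $\cF$. For fixed $\delta$, the
rate~\eqref{eq:rate} follows when $\mathbb P\{X\in S\}\asymp p$, when $\beta$ takes its
smallest value, and when $B(L)$ is negligible.

\section{Optimality and the Limits of Marginal Standardization}\label{sec:lower}

\subsection{A Minimax Lower Bound}

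Let $G=G'\times G''$, where $G'$ is any nontrivial connected Lie group of affine maps of
the first $d-1$ covariates, and $G''$ is a connected group of affine maps of the last
one. Let $E_0=(E',E'')$, and suppose that $x_*(s)=e^{sE''}x_*$ is strictly increasing for
some $x_*\in\R$. Scale the norm on $\g$ so that every $g$ with $|g|\le4$ maps $x_*$ above
$x_*(-1)$. The target region is
\[
 S=\{x:\ x_*(L)<x_d\le x_*(L+1)\}.
\]

\begin{theorem}\label{thm:lower}
Suppose that the eigenvalues of $\ad E'$ are real and larger than $-1/2$. There are
$c,C>0$, depending only on the setting above, with the following property. For all
$L\ge0$ and all integers $1\le V\le k\le n/3$, there are a class $\cF$ and a finite family
$\mathcal P$ of laws such that
\begin{itemize}
\item[(i)] the class~\eqref{eq:psi} satisfies Assumption~\ref{hyp:vc} with exponent $CV$;
\item[(ii)] each $P\in\mathcal P$ has a generator $E$ with $|E-E_0|\le k^{-1/2}$ and
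$B\equiv0$, gives $S$ probability $(1-e^{-1})p$, and has its regression function on $S$ in
$\cF$;
\item[(iii)] every predictor $\hat f$ computed from $2n$ observations satisfies
\[
 \max_{P\in\mathcal P}\ \mathbb E\Big[R_S(\hat f)-\min_{f\in\cF}R_S(f)\Big]
 \ge c\min\Big\{1,\frac{V+\Lambda_{E'}(L)^2}{k}\Big\}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In Example~\ref{ex:mda}, the spectral condition
is the familiar restriction $\gamma_*>-1/2$.

\begin{remark}[Matching bounds]\label{rem:match}
We have $\Lambda_{E'}\asymp\Lambda_{E_0}$ if $G''$ is commutative. This also holds in
Example~\ref{ex:mda} when the largest index is listed last. Suppose in addition that $E_0$
is generic, in the sense that the minimal polynomial of $\ad E_0$ has the largest degree
possible in $\g$. This is automatic for commutative groups, and it holds in
Example~\ref{ex:mda} when the indices are distinct. We check at the end of
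Appendix~\ref{app:lowerproof} that $\Lambda_E(L)\le C\Lambda_{E_0}(L)$ throughout
$\mathcal P$. Corollary~\ref{cor:reg} and Theorem~\ref{thm:lower} then match up to a factor
$\log n$.
\end{remark}

Prediction is thus possible while $\Lambda(L)^2\log n=o(k)$, and uniform consistency is
lost once $\Lambda(L)^2$ reaches the order of $k$. Up to logarithms, the horizon is
$k^{1/2}$ for heavy tails and $k^{1/4}$ when the smallest index is zero. It is of order
$\log k$ when an index is negative, and in Example~\ref{ex:op}.

\subsection{Failure of the Two-Step Method}

Take $d=2$ in Example~\ref{ex:diag}. A \emph{two-step predictor} has the form
\[
 \hat f(x)=\hat h\big(x_2^{1/\hat\gamma_2}\big/x_1^{1/\hat\gamma_1}\big).
\]
Here $\hat\gamma_j>0$ is any function of the $n$ observed values of the $j$th covariate.
The function $\hat h$ may depend on all the data and on the target region, and it absorbs
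any scale estimates.

Let $T$ be standard exponential and let $I_1,I_2,Y$ be Bernoulli$(1/2)$, all independent.
Let $P_{\gamma,\omega}$ be the law of $(X,Y)$ for
\[
 X=\big(I_1e^{\gamma T},\ I_2e^{T+\omega Y}\big),\qquad\gamma\in[1,2],\ \omega>0.
\]
On $S_t=\{x_1>t,\ x_2>0\}$, the target is predicted without error by a rule of the form
$\one\{x_2>ux_1^{v}\}$.

\begin{proposition}\label{prop:twostep}
There is a universal $c>0$ such that for every $n$ there is $\omega\in(0,n^{-1/2}]$ for
which every two-step predictor and every $t\ge1$ satisfy
\[
 \sup_{\gamma\in[1,2]}\mathbb E_{\gamma,\omega}R_{S_t}(\hat f)\ge c.
\]
\end{proposition}

The proof is in Appendix~\ref{app:twostep}. On the same laws, Corollary~\ref{cor:reg} gives
a risk $O_{\mathbb P}((\log t)^2\log n/n)$ for $t\ge e^4$. To see this, take $k=n$ and the
standard norm on $\g=\R^2$. As a pilot $(\gamma_1^0,\gamma_2^0)$, use the mean logarithm of
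the nonzero values of each covariate in an independent sample. Define $L$ by
$te^{-L\gamma_1^0}=e^4$. Then $\Psi_4$ is supported in $\{x_1>1\}$, where the law is exactly
self-similar, so $B\equiv0$. The marginal fit that fails as a plug-in is therefore good
enough as a pilot.

\section{Conclusion}\label{sec:conclusion}

Learning the scaling of a tail costs about $\Lambda(L)^2$ additional parameters. This cost
is set by the scaling group and its generator. It does not grow with the roughness of the
distribution or with the complexity of the predictors, provided that the scaling is
calibrated on the joint sample.

Several questions remain. The upper and lower bounds differ by a logarithm. Our constants
are not explicit in the dimension of the group. The number $k$ and the tolerance $\beta$
are inputs, and we have not studied their adaptive choice. Finally,
Algorithm~\ref{algo} establishes what is statistically attainable, and we make no claim
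about its computational cost.

\appendix
\section{Proofs of the Results in Section~\ref{sec:main}}\label{app:geometry}

For $\mathbf A=(A_1,\dots,A_m)\in\g^m$ and a word $I=(i_1,\dots,i_l)$ of length $|I|=l$,
write $A_I=[A_{i_1},[A_{i_2},\dots,A_{i_l}]]$. Given $r$, let $\h_{\mathbf A}$ be the span of
the $A_I$ with $|I|\le r$. Among these vectors, choose a basis of maximal Euclidean volume,
and let $\|\cdot\|_{\mathbf A}$ be the supremum norm in that basis. By Cramer's rule,
$\|A_I\|_{\mathbf A}\le1$ for $|I|\le r$.

\begin{lemma}\label{lem:noether}
There is $r$, depending only on $\g$, such that $\h_{\mathbf A}$ is a tame subalgebra,
uniformly for $\mathbf A$ in any bounded set.
\end{lemma}

\begin{proof}
The maps $\mathbf A\mapsto A_I$ are polynomial. They generate a submodule of a free module
of rank $m$ over the ring of real polynomials on $\g^m$. By Hilbert's basis theorem, this
submodule is generated by the words of length at most some $r$. By the Jacobi identity, it
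contains every $[A_I,A_{I'}]$. So each of the finitely many brackets with $|I|,|I'|\le r$
is a combination of the $A_{I''}$, $|I''|\le r$, with coefficients that are polynomial in
$\mathbf A$. These coefficients and the norms $|A_I|$ are bounded on bounded sets, which
gives~\eqref{eq:tame}.
\end{proof}

\begin{lemma}[Uniform ball--box lemma]\label{lem:box}
Let $E$ and a nonempty set $\cC$ lie in the ball of radius $K+1$ of $\g$. Let $\Gamma$ be
the set of velocities of the paths $\chi_{E',E}$, $E'\in\cC$, at times in $[0,1]$. There is
$\mathbf A\in(\Gamma\cup\{0\})^m$ such that
\begin{itemize}
\item[(i)] each element of $\Gamma$ is a combination of the $A_i$ with coefficients in
$[-2,2]$;
\item[(ii)] each $e^\xi$ with $\xi\in\h_{\mathbf A}$ and $\|\xi\|_{\mathbf A}\le1$ is a product
of at most $C$ letters $\chi_{E',E}(s)^{\pm1}$, where $E'\in\cC$ and $s\in[0,1]$.
\end{itemize}
\end{lemma}

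\begin{proof}
The set $\Gamma$ is bounded. Choose in it a basis of its span whose volume is at least half
the supremum, and pad with zeros. Cramer's rule gives (i). In the rest of the proof, all
error terms lie in $\h_{\mathbf A}$ and are measured in $\|\cdot\|=\|\cdot\|_{\mathbf A}$.

\emph{First-order motions.} Every coefficient $q$ of $E$ satisfies
\begin{equation}\label{eq:markov}
 \max_{[0,1]}|q'|\le C\max_{[0,1]}|q|.
\end{equation}
Indeed, by the Cayley--Hamilton theorem, $q$ solves a monic linear differential equation of
order $m$ whose constant coefficients lie in a compact set. Over these equations and all
initial data of unit norm, $\max|q|$ is continuous and positive, and $\max|q'|$ is bounded.
This proves~\eqref{eq:markov}.

On $[0,1]$, the velocity of $\chi_{E',E}$ has norm at most $2m$ by (i), and its coordinates
are coefficients of $E$. By~\eqref{eq:markov}, it is $C$-Lipschitz. Suppose that $A_i$ is
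its value at time $u$. Choose a sign $\sigma$ with $u+\sigma/2\in[0,1]$. By (T2), for
$0\le t\le c$,
\[
 h_i(t):=\big(\chi_{E',E}(u)^{-1}\chi_{E',E}(u+\sigma t)\big)^{\sigma}
 =\exp\big(tA_i+O(t^2)\big).
\]
This is a product of two letters. For the padded zeros, let $h_i$ be the identity.

\emph{Commutators.} The logarithm of $e^\xi e^{\xi'}e^{-\xi}e^{-\xi'}$ vanishes when $\xi=0$
and when $\xi'=0$. By (T1), it therefore equals
$[\xi,\xi']+O(\|\xi\|\|\xi'\|(\|\xi\|+\|\xi'\|))$. By induction, for $|I|\le r$ the nested
group commutator $h_I(t)$ of the $h_i(t)$ satisfies
\[
 h_I(t)=\exp\big(t^{|I|}A_I+O(t^{|I|+1})\big).
\]
It is continuous in $t$ and is a product of at most $4^r$ letters.

\emph{Surjectivity.} Let $A_{I_1},\dots,A_{I_l}$ be the basis of $\h_{\mathbf A}$. For small
$\xi=\sum_jt_jA_{I_j}$, define the continuous map
\[
 \Theta(\xi)=\log\prod_{j=1}^lh_{I_j}\big(|t_j|^{1/|I_j|}\big)^{\operatorname{sign}t_j}
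 =\xi+O(\|\xi\|^{1+1/r}).
\]
Choose $c$ so that the error is at most $c/2$ on the cube $\{\|\xi\|\le c\}$. If
$\|\xi_0\|\le c/2$, then $\xi\mapsto\xi_0+\xi-\Theta(\xi)$ maps this cube into itself. By
Brouwer's theorem it has a fixed point, so $\xi_0$ lies in the range of $\Theta$. Thus
$e^{\xi_0}$ is a product of at most $m4^r$ letters. Raising to the power $\lceil2/c\rceil$
proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:word}]
Apply Lemma~\ref{lem:box} with $\cC=\{E'\}$, and let $\xi(u)=e^{-u\ad E}(E-E')$. Any linear
form applied to $\xi(u)$ is a coefficient of $E$. Hence $\xi(u)\in\h_{\mathbf A}$ for all
$u$, and $\|\xi(u)\|_{\mathbf A}\le2m\,\kappa_E(u)$. Cut $[0,L]$ into at most
$C\Lambda_E(L)$ intervals on each of which $\int\|\xi\|_{\mathbf A}\le\min(c_0,1/2)$. By
(T2) and Lemma~\ref{lem:box}(ii), the increment of $\chi_{E',E}$ over each interval is a
product of at most $C$ letters. The last claim follows because
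$|\chi_{E',E}(s)|\le C|E-E'|$ for $s\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chart}]
Apply Lemma~\ref{lem:box} with $E=E_1$. Here $|A_i|\le C\beta$, so the tuple
$\mathbf A/\beta$ is bounded. Let $\h=\h_{\mathbf A/\beta}$, with the norm
$\|\cdot\|=\|\cdot\|_{\mathbf A/\beta}$. It is tame by Lemma~\ref{lem:noether}. Since
$\|A_i\|\le\beta$, (i) follows from Lemma~\ref{lem:box}(i). As a vector space,
$\h=\h_{\mathbf A}$. Its basis vectors have the form $\beta^{-|I|}A_I$, so that
$\|\xi\|_{\mathbf A}\le m\beta^{-r}\|\xi\|$. Applying Lemma~\ref{lem:box}(ii) to $\xi/m$
gives (ii).
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lowerproof}

Write $x=(x',x_d)$ and $\Lambda=\Lambda_{E'}$, with $\Lambda(s)=1$ for $s<0$. Constants may
depend on the setting of the theorem.

\emph{The perturbation.} The spectrum of $\ad E'$ is real and contains $0$. By the Jordan
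decomposition, $e^{-u\ad E'}=u^je^{\lambda u}(M+o(1))$ as $u\to\infty$, with $M\ne0$,
$j\ge0$ and $0\le\lambda<1/2$. In particular, $\int_{-1}^\infty\Lambda(s)^2e^{-s}ds<\infty$
and $\Lambda(L+1)\le C\Lambda(L)$. Choose a unit vector $\xi$ in the Lie algebra of $G'$
with $M\xi\neq0$. Then $M\xi$ is a nonzero affine vector field on $\R^{d-1}$. After possibly
changing the sign of $\xi$, one of its coordinates, say the first, is positive on a closed
cube $Q$. Put $\xi_s=\int_0^se^{-u\ad E'}\xi\,du$. There is $L_0$ such that
\begin{equation}\label{eq:drift}
 (\xi_s(w))_1\ge c\Lambda(L)\qquad(w\in Q,\ L\ge L_0,\ L\le s\le L+1).
\end{equation}
For $\theta\ge0$, let $\chi_\theta(s)=e^{-sE'}e^{s(E'+\theta\xi)}$. It solves
$\chi_\theta'=\theta(e^{-s\ad E'}\xi)\chi_\theta$. Picard iteration gives, as matrices,
\begin{equation}\label{eq:dyson}
 \chi_\theta(s)^{\pm1}=\mathrm{Id}\pm\theta\xi_s+O(\theta^2\Lambda(s)^2)
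 \qquad\text{when }\theta\Lambda(s)\le1,
\end{equation}
and $|\xi_s|\le C\Lambda(s)$.

\emph{The laws.} Let $W$ have a density which is supported on $Q$, is positive in its
interior, and has a Lipschitz square root on $\R^{d-1}$. Let $T+1$ be standard exponential
and independent of $W$. Given $\theta$ and a function $h:\R\to[1/4,3/4]$, define
$P_{\theta,h}$ as follows. With probability $ek/n$,
\[
 X=\big(e^{T(E'+\theta\xi)}W,\ x_*(T)\big),\qquad Y\sim\mathrm{Bernoulli}(h(W_1)).
\]
Otherwise $X=(0,x_*(-2))$ and $Y=0$. Under $\nu$, the variable $T$ has intensity $e^{-s}ds$
on $(-1,\infty)$. So for $E=(E'+\theta\xi,E'')$, the measures $\nu^{E,s}$ and $\nu$ agree on
$\{x_d>x_*(-1)\}$. This set supports $\Psi_4$, hence $B\equiv0$. The region $S$ has
probability $(1-e^{-1})p$. On $S$, the regression function is
\[
 f_{\theta,h}(x)=h\big((e^{-s(E'+\theta\xi)}x')_1\big),\qquad\text{where }x_d=x_*(s).
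\]
Let $\mathcal P$ be the union of the two families below, and let $\cF$ consist of their
regression functions. The excess risk is then the squared $L^2$ distance to
$f_{\theta,h}$, conditionally on $S$.

\emph{The horizon term.} Let $h$ be affine and increasing from $1/4$ to $3/4$ on the first
side of $Q$, and constant on either side of it. Compare the parameters $0$ and
$\theta=c_1\min\{k^{-1/2},1/\Lambda(L)\}$, with $c_1$ small. Given $T=s$, the pair
$(e^{-sE'}X',Y)$ equals $(\chi_\theta(s)W,Y)$. The square root of the density of $(W,Y)$ is
Lipschitz in $w$ and compactly supported. By~\eqref{eq:dyson}, the two conditional laws are
therefore at Hellinger distance at most $C\theta\Lambda(s)$. This bound is trivial when
$\theta\Lambda(s)>1$. Hence
\[
 H^2(P_{0,h},P_{\theta,h})\le C\frac kn\theta^2\int_{-1}^\infty\Lambda(s)^2e^{-s}ds
 \le\frac{Cc_1^2}{n},
\]
and the laws of the $2n$ observations are at total variation distance at most $1/2$.

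Use the coordinates $(s,w)$, where $w=e^{-sE'}x'$, and let $Q'$ be the cube concentric with
$Q$ of half the side. Both conditional laws of $X$ given $S$ have density at least $c$ on
$(L,L+1]\times Q'$. On this set, for $L\ge L_0$, \eqref{eq:drift} and~\eqref{eq:dyson} give
\[
 f_{0,h}-f_{\theta,h}=h(w_1)-h\big((\chi_\theta(s)^{-1}w)_1\big)\ge c\theta\Lambda(L).
\]
So the two excess risks of any predictor add up to at least $c\theta^2\Lambda(L)^2$. Le
Cam's two-point argument gives the lower bound $c\min\{1,\Lambda(L)^2/k\}$ for $L\ge L_0$.

\emph{The complexity term.} Take $\theta=0$. Split $\R$ into $V$ intervals of equal
probability for $W_1$, and let $h=1/2\pm c_1\sqrt{V/k}$ on each of them. Changing one sign
changes the law by at most $Cc_1^2/n$ in squared Hellinger distance. It changes the
regression function by $4c_1^2/k$ in squared $L^2$ distance. Assouad's lemma
\citep[Theorem~2.12]{Tsy} gives the lower bound $cV/k$. This also covers the horizon term
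for $L<L_0$. Claims (ii) and (iii) follow.

\emph{Claim (i).} On $S$, write $s=L+t$ with $t\in(0,1]$. Then
$e^{-s(E'+\theta\xi)}$ is $e^{-t(E'+\theta\xi)}$ times a constant matrix, and $t$ is
determined by $x_*(t)=e^{-LE''}x_d$. Treat the constant matrices and $g\in G$ as free
parameters. The sets $g^{-1}S$, and the level sets on them of the argument of $h$ composed
with $g$, then belong to one family which does not depend on $L$. This family is definable
with restricted analytic functions, so it has finite VC dimension \citep{vdD86,vdD98}. On
$2n$ points it has at most $n^C$ traces. The step functions composed with $g$ thus have at
most $2^Vn^{CV}$ traces, and the two other predictors generate VC-subgraph classes. Each
member of $\Psi_\infty$ is a Lipschitz function of three such predictors, an indicator, a
mixing weight and $y$. This proves (i). \qed

\medskip
To complete Remark~\ref{rem:match}, choose $v_i\in[0,1]$ such that the matrices
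$e^{-v_i\ad E_0}$ form a basis of the algebra generated by $\ad E_0$. For $E$ near $E_0$,
the matrices $e^{-v_i\ad E}$ remain uniformly independent. By maximality of the degree, they
span the algebra generated by $\ad E$. Hence $\kappa_E(u)\le C\|e^{-u\ad E}\|$ in a
neighborhood of $E_0$, which contains the generators of $\mathcal P$ when $c_1$ is small.
For these generators and $u\le L$, the matrices $\chi_\theta(u)^{\pm1}$ are bounded
by~\eqref{eq:dyson}. So $\|e^{-u\ad E}\|\le C\|e^{-u\ad E_0}\|\le C\kappa_{E_0}(u)$.

\subsection{Proof of Proposition~\ref{prop:twostep}}\label{app:twostep}

Fix a small universal $\epsilon>0$. Take $u=c\epsilon/\sqrt n$ with $c$ so small that the
laws of the $n$ values of $X_1$ under $\gamma=1$ and under $\gamma=e^{4u}\le2$ are within
$\epsilon$ in total variation. Put $\omega=u/4$, $e_1=\log(\hat\gamma_1/\gamma)$ and
$e_2=\log\hat\gamma_2$.

On $S_t$, the prediction is a function of $(1-e^{e_2-e_1})T+\omega Y$. Conditionally on
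$S_t$, the variable $T$ is a shifted exponential, independent of $Y$. If $|e_2-e_1|>u$, the
laws of this statistic given $Y=0$ and given $Y=1$ are within $\omega/(u/2)=1/2$ in total
variation, and so $R_{S_t}(\hat f)\ge1/8$. It remains to show that
$\mathbb P\{|e_2-e_1|>u\}>\epsilon$ for one of the two values of $\gamma$.

Suppose not. The distribution function $F$ of $e_2$ does not depend on $\gamma$, and for
every $x$,
\begin{align*}
 F(x+u)&\ge\mathbb P_{\gamma=e^{4u}}\{\log\hat\gamma_1\le x+4u\}-\epsilon\\
 &\ge\mathbb P_{\gamma=1}\{\log\hat\gamma_1\le x+4u\}-2\epsilon\ \ge\ F(x+3u)-3\epsilon .
\end{align*}
Thus the law of $e_2$ gives mass at most $3\epsilon$ to each interval $(y,y+2u]$. Its
smallest median $x_0$ then satisfies $1/2\le F(x_0)\le1/2+3\epsilon$. Under $\gamma=1$, the
events $\{e_1\le x_0\}$ and $\{e_2\le x_0\}$ differ with probability at most $4\epsilon$.
Their indicators therefore have correlation $1-O(\epsilon)$.

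On the other hand, for any square integrable $\varphi$,
\[
 \operatorname{Var}\mathbb E[\varphi(X_1)\mid T,I_2,Y]
 =\tfrac14\operatorname{Var}\varphi(e^T)\le\tfrac12\operatorname{Var}\varphi(X_1).
\]
So the maximal correlation of $X_1$ and $X_2$ is at most $2^{-1/2}$. The maximal correlation
between the two columns of an i.i.d.\ sample of pairs equals that of a single pair
\citep{Wit}. Since $e_j$ depends only on column $j$, this is a contradiction when $\epsilon$
is small. \qed

\end{document}
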